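# The Exact Limit of Pathwise One-Step Regret in Global Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a global multi-armed bandit (GMAB), every arm's mean is a known invertible function of one unknown parameter. The functions are $\gamma_2$-Hölder and their inverses are $\gamma_1$-Hölder. Atan, Tekin and van der Schaar showed that a greedy policy has one-step regret $O(t^{-\gamma_1\gamma_2/2})$ and eventually stops playing suboptimal arms. We determine how far this convergence can be accelerated. Consider the guarantee that, with fixed confidence and for any number of arms, the one-step regret stays below $\sqrt{a\ln t/t}$ at all times past a fixed threshold. We prove that it is achievable when $a>1/\gamma_2-\gamma_1$ and impossible when $a<1/\gamma_2-\gamma_1$. The lower bound comes from an example in which every policy that gives up risky arms slightly too early is thrown back to the greedy rate. The matching policy keeps bounded regret. The threshold is unchanged when the arms are informative only within groups.

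## 1 Introduction

This paper finds the best rate, and its exact constant, at which a learner in a GMAB can stop playing poor arms. In the model of Atan, Tekin and van der Schaar [1], arm $k$ has expected reward $\mu_k(\theta_*)$. The $K$ functions $\mu_k$ are known and the parameter $\theta_*$ is not. Their greedy policy has expected one-step regret $O((K/t)^{\gamma/2})$, where $\gamma=\gamma_1\gamma_2$, and it plays suboptimal arms finitely often [1, Theorems 1 and 4].

Their analysis also controls the whole sample path. Combine Lemmas 2 and 3 of [1] with Hoeffding's inequality and a union bound. Then, with probability $1-\delta$, the one-step regret satisfies
$$r_t=O\big((K\ln(Kt/\delta)/t)^{\gamma/2}\big)\quad\text{for all }t.$$
This matters in the clinical trials that motivate the model, because it protects every patient. A small cumulative regret still permits a very poor treatment late in the trial.

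We show that the best guarantee of this kind is governed by
$$\kappa:=\frac1{\gamma_2}-\gamma_1 ,$$
which vanishes exactly when the arms are fully informative ($\gamma=1$). For $\kappa>0$ the limit is $\sqrt{\kappa\ln t/t}$. Informativeness therefore determines the constant and has no effect on the exponent. For $\gamma_1=\gamma_2=1/2$, the greedy bound decays like $t^{-1/8}$, whereas the limit is $\sqrt{1.5\ln t/t}$.

The logarithm is not the cost of finding a good arm, since $O(\epsilon^{-2})$ steps suffice to find an $\epsilon$-optimal one. It arises because the arms that must be abandoned at accuracy $\epsilon$ may be the only ones that quickly reveal what is needed at finer accuracies. The learner has to collect that information in advance.

Our contributions are the following.

- We construct a GMAB in which a policy that abandons all $\epsilon$-suboptimal arms a constant factor before time $2\epsilon^{-2}\ln K$ remains suboptimal until a time of order $\epsilon^{-2/\gamma}$ (Theorem 1).
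- We give a policy that abandons them by about time $2\epsilon^{-2}\ln\min\{K,\epsilon^{-\kappa}\}$, for all $\epsilon$ at once, and has bounded regret (Theorem 2).
- We deduce that $\sqrt\kappa$ is the exact constant (Theorem 3). With a compact set of arms, a single instance forces the lower bound almost surely (Theorem 4).
- We show that with several independent groups of arms, $\kappa$ is replaced by its maximum over the groups rather than its sum (Theorem 5).

### 1.1 Related Work

We sort earlier work by how much one arm reveals about the others.

For *non-informative* bandits, Liu, Li, Wang and Yang [6] introduced our criterion under the name *uniform last-iterate guarantee*. They showed that phased elimination attains $O(\sqrt{K\ln(K\ln t/\delta)/t})$, and they proved a lower bound of order $t^{-1/2}$. They also observed that, without structure, such a guarantee rules out sublinear expected regret. For *group-informative* bandits, Wang, Zhou and Shen [5] bounded the cumulative regret.

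For *globally informative* bandits, bounded regret was proved for linear functions in [3], for Hölder functions in [1], and for more general structures in [4]. The journal version [2] of [1] adds an $\Omega(\sqrt T)$ lower bound and an $\tilde O(\sqrt T)$ policy, both for cumulative regret. The best pathwise bounds we know of for GMABs are the greedy and elimination bounds above. Both grow polynomially in $K$.

Our tools come from noisy binary search [7, 8, 9]. The weight update in our policy is that of Horstein and of Burnashev and Zigangirov. Verifying the frequently visited medians is an idea of Gretta and Price [10], and Lemma 4 adapts their key lemma. The first half of Lemma 2 is a strong converse in the style of Arimoto [11]. Searching over reward levels appears in the work of Chen, Wang and Zhou on assortment planning [12]. Our example resembles posted pricing with a fixed valuation [13].

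These results concern a prescribed search problem or cumulative regret. Here we must show that a search is unavoidable although every arm eventually reveals $\theta_*$. We must also pay for it only once across all accuracies and groups.

## 2 Global Multi-Armed Bandits

### 2.1 Problem Formulation

There are $K$ arms and an unknown parameter $\theta_*\in[0,1]$. Rewards are independent. Those of arm $k$ follow an unknown distribution on $[0,1]$ with mean $\mu_k(\theta_*)$. The functions $\mu_k:[0,1]\to[0,1]$ are known and satisfy the Hölder conditions of [1].

**Assumption 1.** There are $D_1,D_2>0$ and $\gamma_1,\gamma_2\in(0,1]$ such that, for all $k,\theta,\theta'$,
$$(|\theta-\theta'|/D_1)^{1/\gamma_1}\le|\mu_k(\theta)-\mu_k(\theta')|\le D_2|\theta-\theta'|^{\gamma_2}.$$

The *gap* of arm $k$ is $\max_{k'}\mu_{k'}(\theta_*)-\mu_k(\theta_*)$. The one-step regret $r_t$ is the gap of the arm $I_t$ played at time $t$. Policies may randomize. The *settling time* at accuracy $\epsilon$ is
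$$\tau(\epsilon):=\sup\{t:r_t>\epsilon\},\qquad\sup\emptyset:=0.$$

**Definition 1.** Fix $\delta\in(0,1)$ and the constants of Assumption 1. A nonincreasing function $F$ is *attainable* if every such GMAB, whatever its finite number of arms, admits a policy with
$$\Pr\big(r_t\le F(t)\text{ for all }t\big)\ge1-\delta$$
for every $\theta_*$ and all admissible reward distributions.

### 2.2 Bisection Policy

Every $\mu_k$ is continuous and injective, hence strictly monotone. The increasing arms form a *chain* $c$ with parameter $\theta_c=\theta_*$. The decreasing arms form a second chain, and we rewrite them as increasing functions of $\theta_c=1-\theta_*$. Let $\Gamma$ be the number of nonempty chains. The function $V_c=\max_{k\in c}\mu_k$ is continuous and strictly increasing.

The policy keeps a set of *live* chains, each with a closed interval $J_c$ of positive length. A *candidate* is an arm of a live chain $c$ that attains $V_c$ somewhere in $J_c$. The *width* of $[x,y]\subseteq J_c$ is
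$$W_c([x,y]):=\max\{\mu_k(y)-\mu_k(x):k\text{ is a candidate of }c\}.$$
A maximizer $k$ is a *witness* of $[x,y]$, and $(\mu_k(x)+\mu_k(y))/2$ is its *threshold*. Intervals and candidate sets only shrink, so widths never increase.

The inputs are $\delta$ and a slack $\xi\in(0,1/100]$. Throughout, $C,C_0,C_1$ denote constants that depend only on $\xi$, $\Gamma$ and the constants of Assumption 1. The value of $C$ may change from line to line. Set
$$\epsilon_i=\xi(1+\xi)^{-i},\quad \ell_i=\ln\frac{C_0i^3}{\delta},\quad \ln R_i=\frac{\Gamma\ell_i}{\xi^5},\quad S_i=\Big\lceil\frac{(2+40\xi)\ln R_i}{\epsilon_i^2}\Big\rceil,$$
where $C_0\ge e$ is fixed in Section 7.2. Let $U$ be the least integer with $(1+\xi)^{-U}<\xi$.

Let $n_c(j)$ be the least number of points that divide the current $J_c$ into intervals of width at most $\epsilon_j$. Let $n(j)$ be its maximum over live chains. These counts never increase.

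In stage $i$ the policy uses three subroutines.

- **Test** takes an interval $[x,y]\subseteq J_c$ of width $\xi\epsilon_i/2$ and plays a witness $\lceil8\ell_i/(\xi\epsilon_i)^2\rceil$ times. If the average reward exceeds the threshold, it deletes from $J_c$ the points below $x$. Otherwise it deletes the points above $y$.
- **Probe** takes a point $z$. If $z$ is interior to $J_c$ and the part of $J_c$ to its left has width above $\xi\epsilon_i/2$, it tests an interval $[x,z]$. Then, if $z$ is still interior and the part to its right has width above $\xi\epsilon_i/2$, it tests an interval $[z,y]$.
- **Prune** drops every chain $e$ such that $\max V_e(J_e)\le\min V_{e'}(J_{e'})$ for some live chain $e'$.

> **Initialization.** Play one arm of each chain $\lceil C\ln(2/\delta)\rceil$ times. Invert its reward function to obtain $J_c$, of length at most $(\xi/D_2)^{1/\gamma_2}$, containing $\theta_c$ with probability at least $1-\delta/(4\Gamma)$.
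>
> **Stage $i=1,2,\dots$** While some live chain $c$ has $W_c(J_c)>\epsilon_i$, run the following *round* with leader $c$.
>
> 1. *Mark.* For each live chain $e$ and each $i\le j<i+U$, take a division of $J_e$ attaining $n_e(j)$. Select every $\lceil n_e(j)/R_i\rceil$-th division point and record the value of $V_e$ there. A *mark* is a point of $J_c$ where $V_c$ takes a recorded value.
> 2. *Cut.* Split $J_c$ from left to right into *cells*. Each cell $[x,y]$ is the shortest that has width at least $\epsilon_i$ and a mark in $(x,y]$. What is left at the right end is the *remainder*.
> 3. *Bisect.* If there are cells, give them equal weights summing to one and repeat the following $S_i$ times. Choose a *median* cell, meaning one with total weight at most $1/2$ on each side. Play its witness, and let $Z$ be the reward minus the threshold. Multiply the weights to its right by $1+2\epsilon_iZ$ and those to its left by $1-2\epsilon_iZ$. Give the median cell the rest of the weight.
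> 4. *Verify.* Probe $c$ at the left end of the remainder, and at both ends of every cell that was the median at least $\xi S_i$ times.
> 5. *Align.* Probe every other live chain $e$ at the points where $V_e$ equals an endpoint of $V_c(J_c)$. Prune.
>
> **End of stage.** Probe every live chain $c$ at the points of $J_c$ where $V_c$ is a multiple of $\xi\epsilon_i$. Prune, and play any candidate once.

*Figure 1: Pseudocode of the bisection policy.*

The marks allow one search to serve all chains and the next $U$ accuracies together. Separate searches would lose the constant.

## 3 Regret Analysis

### 3.1 Preliminaries

The first two lemmas serve the lower bound. Lemma 1 shows that a reward function can be as flat as Assumption 1 allows, up to a constant, on several scales at once.

**Lemma 1.** Let $[0,1]=E_0\supseteq E_1\supseteq\cdots$ be a finite or infinite sequence. Suppose $E_n$ is a finite union of closed intervals of length $L_n$ at mutual distance at least $L_n$, with $L_n\to0$ in the infinite case. Then there is a function $b$ with $b(0)=0$ and
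$$\tfrac14(h/3)^{1/\gamma_1}\le b(x+h)-b(x)\le h/4\qquad(0\le x\le x+h\le1),$$
which rises by at most $L_n^{1/\gamma_1}/4$ on each interval of $E_n$.

Let $0<\epsilon\le\xi\le1/100$, and let $M$ divide $K\ge2$. Split $\{1,\dots,K\}$ into *blocks* of $M$ consecutive indices, and put
$$t_1:=2(1-7\xi)\frac{\ln K}{\epsilon^2},\qquad \beta(M,K):=\frac{13}{\sqrt M}+\Big(\frac{2M\ln K}{K^{\xi}}\Big)^{\xi/(1+\xi)}.$$

**Lemma 2.** Let $P_1,\dots,P_K$ be Bernoulli bandits on a common set of arms, with means $m_j(k)\in[\frac12-\xi,\frac12+\xi]$. Give each arm a label $\lambda(k)\in\{0,\dots,K\}$, and let $s>0$. Suppose that for every arm $k$ and all $j<j'$:

(a) $|m_j(k)-m_{j'}(k)|\le(1+\xi)\epsilon$;

(b) $|m_j(k)-m_{j'}(k)|\le s$ if $j,j'$ share a block and $\lambda(k)\notin(j,j']$.

Then for every policy and every $t\le1/(9s^2)$,
$$\frac1K\sum_{j=1}^KP_j\big(\lambda(I_t)=j,\text{ and }\lambda(I_u)\le j\text{ for all }u>t_1\big)\le\beta(M,K).$$

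The remaining lemmas concern the policy. Put $N_j=\min\{K,\epsilon_j^{-\kappa}\}$. In stage $i$, call a chain *narrow* if $W_c(J_c)\le\xi\epsilon_i$.

**Lemma 3.** For every live chain $c$:

(i) $V_c(y)-V_c(x)\le W_c([x,y])$ for $[x,y]\subseteq J_c$.

(ii) $V_c(\theta)-\mu_k(\theta)\le W_c(J_c)$ for every candidate $k$ of $c$ and every $\theta\in J_c$.

(iii) After a probe at $z$, either $c$ is narrow or $z$ is not interior to $J_c$.

(iv) If $W_c(J_c)\le2\epsilon_j/\xi$, then $n_c(j)\le CN_j$.

There are three kinds of *error*. The initialization errs if some $\theta_c\notin J_c$. A test errs if it deletes the points below $x$ although $\theta_c\le x$, or those above $y$ although $\theta_c\ge y$. Step 3 errs if $\theta_c$ lies in a cell and the leftmost such cell is the median fewer than $\xi S_i$ times.

**Lemma 4.** Given an error-free past, each test and each execution of step 3 in stage $i$ errs with probability at most $e^{-\ell_i}$.

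Call a round of stage $i$ *closing* if its leader ends up dropped or with $W_c(J_c)\le\epsilon_i$. A stage has at most $\Gamma$ closing rounds.

**Lemma 5.** A round of stage $i$ lasts at most $(2+41\xi)\epsilon_i^{-2}\ln R_i$ steps. If it is not closing and no error has occurred by its end, it reduces $n(j)$ to at most $n(j)/R_i$ for every $i\le j<i+U$.

### 3.2 Lower Bound for All Policies

**Staircase example.** Put $\Delta=\epsilon^{1/\gamma_2}$ and
$$v=2M\Delta,\quad w=4K\Delta,\quad\eta=\frac{\xi\epsilon}{4K},\quad x(pM+q)=2pv+(2q-1)\Delta \tag{1}$$
for $0\le p<K/M$ and $1\le q\le M$. Let $b$ be the function of Lemma 1 for the *window* $E_1=[0,w]$ and the union $E_2$ of the *block intervals* $[2pv,(2p+1)v]$. With the ramp $\rho(u)=\min\{1,\max\{0,1+u\}\}$, arm $k$ has Bernoulli rewards with mean
$$\mu_k(\theta)=\frac12+b(\theta)-\epsilon+(\epsilon+k\eta)\,\rho\Big(\frac{\theta-x(k)}{\Delta}\Big).$$
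At $\theta_*=x(j)$, arm $j$ is optimal. Higher arms lose more than $\epsilon$. Lower arms lose little, but they reveal $j$ only through the nearly flat function $b$.

**Theorem 1.** Let $0<\epsilon\le\xi\le1/100$ and $2\le K\le\xi\epsilon^{-\kappa}/4$, with $M$ dividing $K$. The staircase satisfies Assumption 1 with $D_1=12$ and $D_2=3$. Let $\theta_*$ be uniform on $\{x(1),\dots,x(K)\}$. Then for every policy and every $t\le t_2:=(2M)^{-2/\gamma_1}\epsilon^{-2/\gamma}$,
$$\Pr\Big(\tau(\epsilon)\le2(1-7\xi)\frac{\ln K}{\epsilon^2}\ \text{ and }\ r_t<\frac{\xi\epsilon}{4K}\Big)\le\beta(M,K).$$

To read the theorem, take $\kappa>0$, fix $M$ and then $K$ so that $\beta(M,K)$ is small, and let $\epsilon\to0$. A policy that meets the deadline $t_1$ still has one-step regret $\Omega(\epsilon)=\Omega(t_2^{-\gamma/2})$ at time $\lfloor t_2\rfloor$. The greedy rate of [1] is thus a lower bound for every policy that stops exploring too soon.

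### 3.3 Upper Bound and the Exact Constant

**Theorem 2.** Under Assumption 1 the following hold.

(i) With probability at least $1-\delta$, the bisection policy satisfies, for all $\epsilon\in(0,1)$,
$$\tau(\epsilon)\le\frac1{\epsilon^2}\Big[(2+60\xi)\ln\min\{K,\epsilon^{-\kappa}\}+C\ln\frac{2\ln(e/\epsilon)}{\delta}\Big].\tag{2}$$

(ii) With the safeguard of Section 7.2, part (i) still holds, and the expected number of suboptimal plays over the infinite horizon is finite for every $\theta_*$.

Part (ii) preserves the bounded regret and the almost sure convergence proved in [1]. As $\xi\to0$, the coefficient of $\ln K$ in (2) meets that of Theorem 1. Taking $K$ close to $\epsilon^{-\kappa}$ gives our main result.

**Theorem 3.** Let $D_1\ge12$, $D_2\ge3$ and $\delta\in(0,1)$.

(i) For every $a>\kappa$, some attainable $F$ equals $\sqrt{a\ln t/t}$ for all large $t$.

(ii) For every $0<a<\kappa$, each attainable $F$ with $F(t)\le t^{-1/2+o(1)}$ exceeds $\sqrt{a\ln t/t}$ for all large $t$.

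Consequently,
$$\inf_{F\text{ attainable}}\ \limsup_{t\to\infty}\ F(t)\sqrt{\frac t{\ln t}}=\sqrt{\frac1{\gamma_2}-\gamma_1}.$$

The constant does not depend on $\delta$, so accepting a small probability of success does not lower it.

**Remark.** A single prescribed accuracy needs no logarithm, as a search over reward levels in the spirit of [12] shows. Let $n=\lceil\log_2(1/\epsilon)\rceil$ and start from $J_c=[0,1]$. For $i=1,\dots,n$, probe each chain where $V_c$ equals the midpoint of $V_c(J_c)$, using $2^{-i}$ in place of $\xi\epsilon_i$ and $\ell_i=\ln(2^{n-i+3}/\delta)$. By Lemma 3, $V_c(J_c)$ then has length at most $2^{-i}$. Afterwards always play an arm that maximizes $\mu_k(\min J_c)$ over all chains $c$ and arms $k\in c$. This gives $\tau(\epsilon)=O(\epsilon^{-2}\ln(2/\delta))$ with probability $1-\delta$.

## 4 Almost Sure Analysis on a Single Instance

The example of Theorem 1 depends on $\epsilon$. Nesting staircases inside one another gives one instance that is hard at infinitely many scales. For this we allow the reward functions to form any family that is compact in the supremum norm.

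**Theorem 4.** (i) For every compact family satisfying Assumption 1, Theorem 2(i) holds with $K=\infty$. Hence for every $a>\kappa$ and $\delta\in(0,1)$, some policy has $\limsup_t t\,r_t^2/\ln t\le a$ with probability at least $1-\delta$, for every $\theta_*$.

(ii) For every $0<a<\kappa$, there are a compact family with $D_1=12$, $D_2=3$ and Bernoulli rewards, and a prior on $\theta_*$, such that every policy has
$$\limsup_{t\to\infty}\frac{t\,r_t^2}{\ln t}\ge a\quad\text{almost surely.}$$

## 5 Extension to Bandits with Group Informativeness

Suppose the arms form $G$ known groups, as proposed in [1, Section 5]. Group $g$ has its own unknown parameter and satisfies Assumption 1 with its own constants, which define $\kappa_g$. Gaps are measured against the best arm overall.

**Theorem 5.** Theorem 2(i) holds with $\kappa=\max_g\kappa_g$, where $C$ may also depend on $G$. If every group has $D_1\ge12$ and $D_2\ge3$, then Theorem 3 holds with the same $\kappa$.

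Thus the number of unrelated parameters affects only the lower-order term.

## 6 Conclusion

The pathwise one-step regret of a GMAB can be improved from the greedy rate $t^{-\gamma_1\gamma_2/2}$ to $\sqrt{a\ln t/t}$ for every $a>1/\gamma_2-\gamma_1$, uniformly in the number of arms. No $a$ below this threshold is possible. When $K$ is fixed or $\kappa=0$, Theorem 2 gives $O(\sqrt{\ln\ln t/t})$, and we have not determined the exact behavior there. Our lower-order constants are very large, so a practical policy with the optimal leading constant also remains to be found.

## 7 Proofs

This section proves the theorems. The lemmas are proved in the Appendix.

### 7.1 Proof of Theorem 1

The bound on $K$ gives $w\le\xi\epsilon^{\gamma_1}$, so $w\le1$ and $w^{1/\gamma_1}\le\xi\epsilon$. The means lie in $[0,1]$ because $0\le b\le1/4$. By Lemma 1, over an interval of length $h$ each $\mu_k$ rises by at least $\frac14(h/3)^{1/\gamma_1}\ge(h/12)^{1/\gamma_1}$. It rises by at most $h/4+2\epsilon(h/\Delta)^{\gamma_2}\le3h^{\gamma_2}$. This verifies Assumption 1.

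The points $x(j)$ increase with $j$ and are at least $2\Delta$ apart. Hence
$$m_j(k):=\mu_k(x(j))=\frac12+b(x(j))+\begin{cases}k\eta,&k\le j,\\-\epsilon,&k>j.\end{cases}$$
Both $b(x(j))$ and $k\eta$ lie in $[0,\xi\epsilon/4]$. So the means are within $\xi$ of $1/2$, and condition (a) of Lemma 2 holds. Within a block, $b(x(j))$ varies by at most $v^{1/\gamma_1}/4$. So (b) holds with $\lambda(k)=k$ and $s=v^{1/\gamma_1}/3$, for which $1/(9s^2)=t_2$.

At $x(j)$, arms $k>j$ have gap above $\epsilon$ and arms $k<j$ have gap at least $\eta$. The event in the theorem is therefore contained in the event of Lemma 2. ∎

### 7.2 Proof of Theorem 2

*Errors.* The initialization gives $W_c(J_c)\le\xi=\epsilon_0$. So every stage $i$ starts with all widths at most $\epsilon_{i-1}$, and Lemma 3(iv) gives $n(i)\le CN_i$. A round starts only if $n(i)\ge1$. Since $R_i\ge e$, Lemma 5 shows that the stage has at most $\Gamma+2+\ln(CN_i)\le Ci$ rounds up to and including the first error.

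Each round and each end of stage contains at most $C$ tests. By Lemma 4, the first error falls in stage $i$ with probability at most $C_1ie^{-\ell_i}$, where $C_1\ge1$ does not depend on $C_0$. Take $C_0=8C_1$. Including the initialization, the probability of any error is then at most $\delta/2$. Assume for the next two steps that none occurs.

*Gaps.* Every live chain has $\theta_c\in J_c$. A pruned chain has its value interval below that of a surviving chain, so some live chain always contains an optimal arm.

At the end of stage $i$, Lemma 3(i) and (iii) show that each $V_c(J_c)$ has length at most $\xi\epsilon_i$. After pruning, any two of these intervals overlap. Hence $V_c(\theta_c)$ is within $2\xi\epsilon_i$ of the optimal mean for every live $c$. By Lemma 3(ii), every candidate has gap at most $(1+2\xi)\epsilon_i$. Only these candidates are played later. Writing $T_i$ for the time at which stage $i$ ends, we get
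$$\tau\big((1+2\xi)\epsilon_i\big)\le T_i.\tag{3}$$

*Time.* For $i\le0$, let $T_i$ be the length of the initialization. Fix $i\ge1$ and consider the stages $l$ with $\max\{i-U,0\}<l\le i$. At their start all widths are at most $(1+\xi)^U\epsilon_i\le2\epsilon_i/\xi$, so $n(i)\le CN_i$.

Every round in these stages starts with $n(i)\ge1$. Every non-closing round of stage $l$ divides $n(i)$ by at least $R_l$, because $l\le i<l+U$. Therefore the sum of $\ln R_l$ over all non-closing rounds but the last is at most $\ln(CN_i)$.

There are at most $\Gamma U+1$ other rounds and $U$ ends of stages, each lasting at most $C\ell_i\epsilon_i^{-2}$ steps. Lemma 5 gives
$$T_i-T_{i-U}\le\epsilon_i^{-2}\big[(2+41\xi)\ln N_i+C\ell_i\big].$$
Sum this over $i,i-U,i-2U,\dots$. Since $\epsilon_{i-U}^{-2}<\xi^2\epsilon_i^{-2}$ and $N_i,\ell_i$ are nondecreasing,
$$T_i\le\epsilon_i^{-2}\big[(2+42\xi)\ln N_i+C\ell_i\big].\tag{4}$$

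Given $\epsilon$, take the least $i\ge1$ with $(1+2\xi)\epsilon_i\le\epsilon$. If $i=1$, then $\tau(\epsilon)\le C\ln(2/\delta)$. Otherwise $\epsilon_i>\epsilon/((1+\xi)(1+2\xi))$ and $i\le C\ln(e/\epsilon)$. Since $(2+42\xi)(1+\xi)^2(1+2\xi)^2\le2+60\xi$, (3) and (4) imply (2).

*Safeguard.* By (2), there is a deterministic $F(t)\to0$ such that $r_t\le F(t)$ for all $t$ when no error occurs. At time $t\ge2$, let $k$ be the most played arm so far, with $n\ge(t-1)/K$ plays and average reward $\bar X$. Put
$$Q_t=\Big\{\theta:|\mu_k(\theta)-\bar X|\le\sqrt{\ln(8Kt^3/\delta)/(2n)}\Big\}.$$
Hoeffding's inequality and a union bound over $k$ and $n$ give $\Pr(\theta_*\notin Q_t)\le\delta/(4t^2)$.

The safeguard triggers if no $\theta\in Q_t$ gives the proposed arm a gap of at most $F(t)$. From that step on, the policy plays an arm that is optimal for some point of the current $Q_t$, or any arm if $Q_t$ is empty. With probability at least $1-\delta$ there is no error and $\theta_*\in Q_t$ for all $t$. In that case the safeguard never triggers, so (i) persists.

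Whether or not it has triggered, $\theta_*\in Q_t$ implies $r_t\le F(t)+2D_2(\operatorname{diam}Q_t)^{\gamma_2}$. By Assumption 1, the right side is bounded by a deterministic sequence tending to zero. It is eventually below the smallest positive gap. Thus $\Pr(r_t>0)\le\delta/(4t^2)$ for all large $t$, which is summable. ∎

### 7.3 Proof of Theorem 3

(i) Choose $\xi$ with $(1+30\xi)\kappa<a$. At $\epsilon=\sqrt{a\ln t/t}$, the right side of (2) is at most $((1+30\xi)\kappa/a+o(1))\,t$. This is less than $t$ beyond a time that depends on neither $K$ nor the reward functions. So $r_t\le\sqrt{a\ln t/t}$ from then on. Set $F=1$ before that time.

(ii) Choose $\kappa'<\kappa$ and $\xi$ with $a<(1-7\xi)\kappa'$, and choose $M$ with $13/\sqrt M<1-\delta$. For large $t$, put
$$\epsilon=\sqrt{a\ln t/t},\qquad K=M\lfloor\epsilon^{-\kappa'}/M\rfloor.$$
Then Theorem 1 applies and $\beta(M,K)<1-\delta$. Also $t\le t_1$, because $t_1/t\to(1-7\xi)\kappa'/a>1$.

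Next, $\eta$ is of order $\epsilon^{1+\kappa'}$, while $F(\lfloor t_2\rfloor)\le\epsilon^{1/\gamma-o(1)}$. Since $1+\kappa'<1+\kappa/\gamma_1=1/\gamma$, we have $F(\lfloor t_2\rfloor)<\eta$ for large $t$.

Suppose $F(t)\le\epsilon$. A policy attaining $F$ on the staircase would then have $\tau(\epsilon)\le t_1$ and $r_{\lfloor t_2\rfloor}<\eta$ with probability at least $1-\delta$. This contradicts Theorem 1.

The final formula follows from (i) and (ii), since any $F$ with a finite limit superior satisfies the hypothesis of (ii). ∎

### 7.4 Proof of Theorem 4

(i) Chains and candidate sets are compact, so the maxima defining $V_c$ and $W_c$ are attained. Both are continuous in the parameter by Assumption 1. The proof of Theorem 2(i) uses $K$ only in Lemma 3(iv), where the bound $C\epsilon_j^{-\kappa}$ remains valid. The second claim follows as in Section 7.3.

(ii) Let $F(t)=\sqrt{a\ln t/t}$, and choose $\kappa'$ and $\xi$ as in Section 7.3(ii).

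*Scales.* In this proof $\epsilon_1,\epsilon_2,\dots$ is a new sequence. Level $i$ has $M_i=i$, $K_i=i\lfloor\epsilon_i^{-\kappa'}/i\rfloor$ and $\Delta_i=(2^i\epsilon_i)^{1/\gamma_2}$. Define $v_i,w_i,\eta_i,x_i(\cdot)$ by (1), and put
$$t_{1,i}=2(1-7\xi)\epsilon_i^{-2}\ln K_i,\qquad t_{2,i}=\lfloor v_i^{-2/\gamma_1}\rfloor.$$
Choose $\epsilon_1\le\xi/2,\epsilon_2,\dots$ successively, so small that:

- $K_i\ge2$, $\ w_i^{1/\gamma_1}\le\xi\epsilon_i$, and $\beta(M_i,K_i)\le14/\sqrt i$;
- $F(t)\le\epsilon_i$ for $t>t_{1,i}$, and $F(t_{2,i})<\eta_i/2$;
- $w_{i+1}\le\Delta_i$ and $\epsilon_{i+1}\le\min\{v_i^{1/\gamma_1},\eta_i\}/100$.

For fixed $i$, the first two conditions hold as $\epsilon_i\to0$, by the estimates of Section 7.3. The third holds as $\epsilon_{i+1}\to0$.

*Instance.* For $\mathbf k\in\prod_i\{1,\dots,K_i\}$, let $y_i(\mathbf k)=\sum_{l\le i}x_l(k_l)$ and $\theta(\mathbf k)=\lim_iy_i(\mathbf k)$. Translate the window and block intervals of level $i$ by every value of $y_{i-1}$, where $y_0=0$.

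By induction, the values of $y_i$ are ordered lexicographically and are at least $2\Delta_i$ apart. Each interval $[y_i,y_i+\Delta_i]$ lies in a block interval of level $i$ and contains the next window, hence also $\theta(\mathbf k)$. The windows and block intervals of successive levels thus satisfy Lemma 1, which yields $b$. Define
$$\mu_{\mathbf k}(\theta)=\frac12+b(\theta)+\sum_{i\ge1}\Big[(\epsilon_i+k_i\eta_i)\,\rho\Big(\frac{\theta-y_i(\mathbf k)}{\Delta_i}\Big)-\epsilon_i\Big].$$
Over length $h$, the $i$-th term rises by between $0$ and $2^{1-i}h^{\gamma_2}$, so Assumption 1 holds as in Section 7.1. The series converges uniformly, so the family is a continuous image of a compact product space.

Let $\theta_*=\theta(\mathbf j)$, where the $j_i$ are independent and uniform.

*Gaps.* At $\theta(\mathbf j)$, the $i$-th term equals $k_i\eta_i$ if $(k_1,\dots,k_i)\le(j_1,\dots,j_i)$ lexicographically, and $-\epsilon_i$ otherwise. All means there are within $\xi$ of $1/2$. The sum of the terms after the $i$-th ranges over an interval of length at most
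$$4\epsilon_{i+1}\le\min\{v_i^{1/\gamma_1},\eta_i\}/25.\tag{5}$$
Suppose $\mathbf k$ first differs from $\mathbf j$ at level $l$. Comparing with arm $\mathbf j$, its gap exceeds $\epsilon_l$ if $k_l>j_l$, and exceeds $\eta_l/2$ if $k_l<j_l$.

*Reduction.* Fix $i$ and condition on all coordinates of $\mathbf j$ except $j_i$. Give arm $\mathbf k$ the label $k_i$ if it agrees with $\mathbf j$ before level $i$, and the label $0$ otherwise.

When $j_i$ moves from $j$ to $j'>j$, the earlier terms do not change. The $i$-th term changes only for labels in $(j,j']$, and by at most $(1+\xi/4)\epsilon_i$. The baseline changes by at most $\xi\epsilon_i/4$, and by at most $v_i^{1/\gamma_1}/4$ within a block. Together with (5), this verifies the hypotheses of Lemma 2 with $s=v_i^{1/\gamma_1}/3$.

Let $\mathcal A_i$ be the event that $r_t\le F(t)$ for all $t>t_{1,i}$ and for $t=t_{2,i}$. By the gap bounds, $\mathcal A_i$ implies the event of Lemma 2, so $\Pr(\mathcal A_i)\le14/\sqrt i$. If $r_t\le F(t)$ for all large $t$, then $\mathcal A_i$ occurs for all large $i$. By Fatou's lemma this has probability zero. ∎

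### 7.5 Proof of Theorem 5

Split each group into at most two chains, so that $\Gamma\le2G$. The proof of Theorem 2(i) uses no relation between the parameters $\theta_c$. It applies unchanged, with each chain's own constants in the initialization and in Lemma 3(iv).

For the lower bound, place the staircase in a group that maximizes $\kappa_g$. Give every other group one Bernoulli arm with reward function $\frac12-\epsilon+\theta/4$ and parameter $0$. These arms have gap above $\epsilon$, and their means do not depend on $j$. Give them label $0$. Sections 7.1 and 7.3 then apply unchanged. ∎

## 8 Appendix

**Proof of Lemma 1.** Let $b$ be the integral of the function equal to $L_n^{1/\gamma_1-1}/4$ on $E_n\setminus E_{n+1}$ and to zero elsewhere. A finite sequence is continued by the empty set. Since $L_n$ is nonincreasing, both upper bounds follow.

Given $h>0$, take the largest $n$ with $L_n\ge h/3$. If $E_{n+1}$ is nonempty, its separation property shows that it covers at most $(h+L_{n+1})/2\le2h/3$ of $[x,x+h]$. Outside $E_{n+1}$, the integrand is at least $(h/3)^{1/\gamma_1-1}/4$. This gives the lower bound. ∎

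**Proof of Lemma 2.** Let $j'$ be the largest index in the block of $j$. Define two events.

- $\mathcal E_j$: labels in the block of $j$ are played more than $\epsilon^{-2}$ times up to time $t_1$.
- $\mathcal G_j$: $\lambda(I_t)=j$, and labels in $(j,j']$ are played at most $\epsilon^{-2}$ times up to time $t$.

The event in the lemma is contained in $\mathcal E_j\cup\mathcal G_j$.

*The correct block is rarely found in time.* Let $P_0$ be the Bernoulli bandit in which arm $k$ has mean $(\max_jm_j(k)+\min_jm_j(k))/2$. Let $\Lambda_j$ be the likelihood ratio of $P_j$ to $P_0$ over the first $\lfloor t_1\rfloor$ steps. Each of its factors has the form $1+Y$ with $|Y|\le2\xi$. Given the past and the arm played, (a) yields
$$\mathbb E_0Y=0,\qquad\mathbb E_0Y^2\le\frac{(1+\xi)^2\epsilon^2}{1-4\xi^2}.$$
By Taylor's theorem,
$$\mathbb E_0(1+Y)^{1+\xi}\le1+\frac{\xi(1+\xi)}{2(1-2\xi)}\mathbb E_0Y^2\le\exp\big(\xi(1+6\xi)\epsilon^2/2\big).$$
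Hence $\mathbb E_0\Lambda_j^{1+\xi}\le K^{\xi(1+6\xi)(1-7\xi)}\le K^{\xi(1-\xi)}$. Hölder's inequality gives
$$P_j(\mathcal E_j)\le\big(K^{1-\xi}P_0(\mathcal E_j)\big)^{\xi/(1+\xi)}.$$
At most $2\ln K$ blocks can be played more than $\epsilon^{-2}$ times by time $t_1$, so $\sum_jP_0(\mathcal E_j)\le2M\ln K$. By concavity,
$$\frac1K\sum_jP_j(\mathcal E_j)\le\big(2MK^{-\xi}\ln K\big)^{\xi/(1+\xi)}.$$

*Within a rarely played block, the index stays hidden.* Let $\Lambda$ be the likelihood ratio of $P_j$ to $P_{j'}$ over the first $t$ steps. Under $P_{j'}$, given the past and $I_u$, its $u$-th factor has second moment $1+\chi_u^2$, where
$$\chi_u^2\le4.01\,(m_j(I_u)-m_{j'}(I_u))^2.$$
Thus $\mathbb E_{j'}[\Lambda^2\exp(-\sum_{u\le t}\chi_u^2)]\le1$. On $\mathcal G_j$, conditions (a) and (b) give
$$\sum_{u\le t}\chi_u^2\le4.01\big((1+\xi)^2+ts^2\big)\le5.$$
By Cauchy–Schwarz, $P_j(\mathcal G_j)^2\le e^5P_{j'}(\mathcal G_j)$. The events $\mathcal G_j$ are disjoint, so these squares sum to at most $e^5$ over a block. The average of $P_j(\mathcal G_j)$ over the block is therefore at most $\sqrt{e^5/M}\le13/\sqrt M$. ∎

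**Proof of Lemma 3.** (i) An arm $k$ attaining $V_c(y)$ is a candidate, and $V_c(y)-V_c(x)\le\mu_k(y)-\mu_k(x)$.

(ii) Let $k$ attain $V_c$ at $x\in J_c$. If $x\ge\theta$, then $V_c(\theta)-\mu_k(\theta)\le\mu_k(x)-\mu_k(\theta)$. If $x<\theta$, then $V_c(\theta)-\mu_k(\theta)\le V_c(\theta)-V_c(x)$, and (i) applies.

(iii) If $z$ is still interior, the parts of $J_c$ on its two sides each have width at most $\xi\epsilon_i/2$. Width is subadditive.

(iv) Divide $J_c$ from the left into pieces of width exactly $\epsilon_j$, followed by one piece of width at most $\epsilon_j$. An arm is a witness for at most $2/\xi$ full pieces, so there are at most $2K/\xi$ of them. Each full piece has length at least $(\epsilon_j/D_2)^{1/\gamma_2}$, while $J_c$ has length at most $D_1(2\epsilon_j/\xi)^{\gamma_1}$. So there are also at most $C\epsilon_j^{-\kappa}$ of them. ∎

**Proof of Lemma 4.** A test errs only if the average reward deviates from its mean by at least $\xi\epsilon_i/4$ in a specified direction. Hoeffding's inequality bounds this probability by $e^{-\ell_i}$.

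For step 3, drop the index $i$, and let $u^*$ be the leftmost cell containing $\theta_c$. At each step its weight is multiplied by $1+Y$, where $Y=2\epsilon\sigma Z$. Here $\sigma=1$ if $u^*$ is to the right of the median, and $\sigma=-1$ if it is to the left. If $u^*$ is the median, $\sigma$ is the weight on its left minus the weight on its right, divided by its own weight. The definition of a median then gives $|\sigma|\le1$. Thus $|Y|\le2\xi$, and the same reasoning shows that all weights stay positive.

Condition on the past. The reward has variance at most $1/4$, and $|\mathbb EZ|\le W_c(J_c)\le(1+\xi)\epsilon$. So $\mathbb EY^2\le(1+5\xi^2)\epsilon^2$. If $u^*$ is not the median, monotonicity gives $\sigma\mathbb EZ\ge\epsilon/2$, so $\mathbb EY\ge\epsilon^2$. If it is the median, $|\mathbb EZ|\le(1+\xi)\epsilon/2$, so $\mathbb EY\ge-2\epsilon^2$.

For $|y|\le2\xi$, Taylor's theorem gives $(1+y)^{-\xi}\le1-\xi y+\frac\xi2(1+6\xi)y^2$. Hence
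$$\mathbb E(1+Y)^{-\xi}\le\exp\Big(-\xi\epsilon^2\Big[\frac{1-7\xi}2-3\cdot\mathbf 1\{u^*\text{ is the median}\}\Big]\Big).$$
Let $H$ count the steps at which $u^*$ is the median, and let $\Pi$ be the ratio of its final weight to its initial weight. Iterating the last bound,
$$\mathbb E\Big[\Pi^{-\xi}\exp\Big(\xi\epsilon^2\Big[\frac{1-7\xi}2S-3H\Big]\Big)\Big]\le1.$$

There are at most $\Gamma UR$ marks, hence at most that many cells, so $\Pi\le\Gamma UR$. Also $U\le\xi^{-2}$, so $\ln(\Gamma U)\le\xi\ln R$. On the event $H<\xi S$, the logarithm of the variable inside the expectation is therefore at least
$$\xi\big[(1-13\xi)(1+20\xi)-(1+\xi)\big]\ln R\ge3\xi^2\ln R\ge\ell.$$
Markov's inequality completes the proof. ∎

**Proof of Lemma 5.** A round makes at most $3\Gamma/\xi$ probes, each lasting at most $18\ell_i/(\xi\epsilon_i)^2$ steps. Together they take at most $54\xi^2\epsilon_i^{-2}\ln R_i$ steps. Adding $S_i$ gives the bound on the length.

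Now suppose that no error has occurred and the round is not closing. Let $I$ be the leftmost cell containing $\theta_c$, or the remainder if there is no such cell. A correct test neither deletes $\theta_c$ nor turns it into an endpoint, so the new $J_c$ meets the interior of $I$. Each endpoint of $I$ was probed or was an endpoint of the old $J_c$. Since $c$ is not narrow, Lemma 3(iii) gives $J_c\subseteq I$.

In particular, $I$ had width above $\epsilon_i$ in step 2. It therefore has no interior mark: otherwise a cell $I$ could have been shortened, and a remainder $I$ would have yielded another cell. So the interior of the new $V_c(J_c)$ contains no recorded value.

Consider a chain $e$ that is live after the round, possibly $c$ itself, and let $i\le j<i+U$. If $e$ is narrow, then $n_e(j)=0$, because $\xi\epsilon_i\le\epsilon_j$.

Otherwise, neither endpoint of $V_c(J_c)$ is interior to $V_e(J_e)$. The two intervals overlap, because neither chain was pruned. Hence $V_e(J_e)\subseteq V_c(J_c)$, and no point selected in step 1 is interior to $J_e$. If $n$ was the old value of $n_e(j)$, at most $n/R_i$ of the old division points are interior to $J_e$. They still divide it into intervals of width at most $\epsilon_j$. ∎
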